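# EXACT WORST-CASE BOUNDS FOR THE INTERIOR LINEARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

Antipin's interior linearization (moving balls) method is studied for solvable convex programs with differentiable data that satisfy Slater's condition. The continuous method is shown to converge from every admissible point and for every step parameter, with no Lipschitz condition and no assumption on the multipliers. The worst case of the iterative method is found exactly when the step $\alpha$ does not exceed the reciprocal Lipschitz constants of the gradients. After $N$ steps, the excess of the objective over its value at a point with constraint slack $s$, within distance $R$ of the start, has supremum $R^2/(4\alpha N)$ if $2\alpha Ns\ge R^2$, and $+\infty$ otherwise. A bound for the optimality gap with an unimprovable constant follows.

## 1. STATEMENT OF THE PROBLEM

We study the convex program

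$$f^*=\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in Q:\ g_i(x)\le0,\ i=1,\dots,m\}.\tag{1.1}$$

The following assumptions are in force throughout. The set $Q\subseteq\mathbb R^n$ is closed and convex. The functions $f$ and $g_i$ are convex and differentiable on $\mathbb R^n$, so their gradients are continuous. The solution set $X^*$ is non-empty, Slater's condition holds, and the starting point $x^0$ lies in $\Omega$.

Put $G(x)=\max_i g_i(x)$. We fix $x^*\in X^*$, $\bar x\in Q$ and numbers $D>0$, $\sigma>0$, $B\ge0$ such that

$$|x^0-x^*|\le D,\qquad |x^0-\bar x|\le D,\qquad G(\bar x)\le-\sigma,\qquad f(\bar x)-f^*\le B\sigma.\tag{1.2}$$

Thus $B$ is the classical upper bound for the sum of the optimal Lagrange multipliers.

Antipin [1, 2] replaces $\Omega$ near a point $x$ by the intersection of $Q$ with $m$ balls,

$$S(x)=\Big\{y\in Q:\ g_i(x)+\langle\nabla g_i(x),y-x\rangle+\frac{|y-x|^2}{2\alpha}\le0,\ i=1,\dots,m\Big\},\tag{1.3}$$

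where $\alpha>0$. His method moves, continuously or by unit steps, along the field

$$d(x)=\pi_{S(x)}(x-\alpha\nabla f(x))-x,$$

where $\pi$ denotes projection. Theorems 1 and 3 of [1] assert that the two processes converge to a solution under three further hypotheses. The gradients of $f,g_1,\dots,g_m$ must be Lipschitz, with constants $L_0,L_1,\dots,L_m$. The step must satisfy $\alpha<\min\{2/L_0,1/L_1,\dots,1/L_m\}$. Finally, the multipliers of the projection problems must stay bounded. Rates are given there only for strongly convex $f$.

The same iteration, with a separate constant for each function, was introduced by Auslender, Shefi and Teboulle [3] as the moving balls method. For $\alpha L_0\le1$ its convergence is known without the hypothesis on the multipliers [3, 4]; for results under the Kurdyka–Łojasiewicz property see [5, 6]. The best general estimate known to us is that of Bolte, Chen and Pauwels [4]:

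$$f(x^N)-f^*\le \frac{\mathcal C\,|x^0-x^*|^2}{2N}.\tag{1.4}$$

Here $\mathcal C$ bounds $L_0+\sum L_ip_i$ over the multipliers $p$ of the auxiliary problems. Their explicit bound for $\mathcal C$ is quadratic in the norm of the Jacobian of $(f,g)$ at $x^0$ and contains the factor $\sigma^{-2}$.

Wang and Fazlyab [7] recently considered the continuous process for non-convex problems with Lipschitz gradients. They established admissibility and an $O(1/t)$ bound for the time average of $|\dot x|^2$.

More is known when the projection is onto a fixed set. Continuous gradient projection converges for every $\alpha$ (see [8]), and the exact worst case of the gradient projection iteration with $\alpha L_0\le1$ is $|x^0-x^*|^2/(4\alpha N)$ (see [9]–[11]).

We obtain results of both kinds for the moving sets (1.3). For the continuous process, all three further hypotheses of [1] are removed and a rate is given (Theorems 1 and 2). For the iteration, a rate is given in the whole step range of [1] (Theorem 3). Our main result is the exact worst case of the iteration when $\alpha L_i\le1$ for $i=0,\dots,m$ (Theorem 4). In that range it gives

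$$f(x^N)-f^*\le\frac{(1+2B)D^2}{4\alpha N}\qquad\text{for }N\ge N_0=\frac{D^2}{2\alpha\sigma}.\tag{1.5}$$

Unlike (1.4), this bound does not depend on the auxiliary multipliers or on the size of the gradients. The factor $1+2B$ cannot be reduced for any $B$, and for $N<N_0$ no finite bound in terms of $\alpha,N,D,\sigma,B$ exists (Theorem 5).

## 2. THE CONTINUOUS METHOD

The continuous process is

$$\dot x=d(x),\qquad x(0)=x^0.\tag{2.1}$$

We begin with some relations that serve for the iteration as well.

Fix $x\in\Omega$ and write $d=d(x)$. The point $x+d$ minimizes $\psi(y)=|y-x+\alpha\nabla f(x)|^2/(2\alpha)$ on $S(x)$. Let $0<\tau\le1$ and $\tau|\bar x-x|^2\le\alpha\sigma$. By convexity, the point $y_\tau=x+\tau(\bar x-x)$ satisfies every inequality in (1.3) with margin $\tau\sigma/2$. Hence the projection problem has multipliers $p_i\ge0$. The saddle-point inequality shows that any such multipliers satisfy

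$$P:=\sum_i p_i\le \frac{2\psi(y_\tau)}{\tau\sigma}.\tag{2.2}$$

In particular, they are bounded on bounded subsets of $\Omega$.

The optimality conditions are

$$\Big\langle\nabla f(x)+\sum_ip_i\nabla g_i(x)+\frac{1+P}{\alpha}\,d,\ z-x-d\Big\rangle\ge0\qquad\forall z\in Q,\tag{2.3}$$

$$p_i\Big[g_i(x)+\langle\nabla g_i(x),d\rangle+\frac{|d|^2}{2\alpha}\Big]=0,\qquad i=1,\dots,m.\tag{2.4}$$

For a comparison point $z\in Q$, put

$$a=\langle\nabla f(x),x+d-z\rangle+\frac{|d|^2}{2\alpha},\qquad
b=\frac{|x-z|^2-|x+d-z|^2}{2\alpha}=\frac{\langle d,z-x-d\rangle}{\alpha}+\frac{|d|^2}{2\alpha}.$$

Convexity and (2.4) give $p_i\langle\nabla g_i(x),z-x-d\rangle\le p_i[g_i(z)+|d|^2/(2\alpha)]$. Substituting this into (2.3), we find that

$$a\le b+P(b-s)\qquad\text{whenever }G(z)\le-s.\tag{2.5}$$

The choice $z=x$, $s=0$ yields

$$\langle\nabla f(x),d\rangle\le-\frac{2+P}{2\alpha}|d|^2.\tag{2.6}$$

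With $z\in X^*$ and $s=0$, inequality (2.5) is essentially the one used in [1, 4], and a rate derived from it involves a bound for $P$. We shall instead take $s>0$. Then either $b\ge s$, so that the step approaches $z$ by a definite amount, or the term containing $P$ is non-positive and can be dropped.

Comparison points of this kind are supplied by (1.2). For $0\le s\le\sigma$, the point $z_s=x^*+(s/\sigma)(\bar x-x^*)\in Q$ satisfies

$$|z_s-x^0|\le D,\qquad G(z_s)\le-s,\qquad 0\le f(z_s)-f^*\le Bs.\tag{2.7}$$

We do not claim that (2.1) has a unique solution. The next two theorems apply to every solution.

**Theorem 1.** *Under the standing assumptions of Section 1, let $\alpha>0$ be arbitrary. Then (2.1) has a solution, and every solution extends to $[0,\infty)$, remains in $Q$ and satisfies*

$$g_i(x(t))\le e^{-t}g_i(x^0)-\frac1{2\alpha}\int_0^te^{\tau-t}|\dot x(\tau)|^2d\tau,\qquad i=1,\dots,m,\tag{2.8}$$

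$$|x(t)-x^*|^2\le|x^0-x^*|^2+2\alpha[f(x^0)-f^*].\tag{2.9}$$

*The multipliers are bounded along the trajectory, and $x(t)$ converges to a point of $X^*$. If $x^0\notin X^*$, then $G(x(t))<0$ for all $t>0$.*

Slater's condition cannot be omitted. Suppose that $x\in\Omega$ and that $S(x)$ contains a point $y\ne x$. Then $g_i(x)+\langle\nabla g_i(x),y-x\rangle<0$ for all $i$, so $G(x+\tau(y-x))<0$ for small $\tau>0$. Without Slater's condition, therefore, every admissible point is an equilibrium.

**Theorem 2.** *Under the conditions of Theorem 1, let $T>0$, $z\in Q$ and $\rho>0$, with $\rho^2\ge|z-x^0|^2+2\alpha[f(x^0)-f(z)]$. Then*

$$G(z)\le-\frac{\rho^2}{2\alpha T}\quad\Longrightarrow\quad f(x(T))-f(z)\le\frac{\rho^2}{4\alpha T}.\tag{2.10}$$

*The number 4 cannot be replaced by a larger one. In particular, with $\rho^2=D^2+2\alpha[f(x^0)-f^*]$,*

$$f(x(T))-f^*\le\frac{(1+2B)\rho^2}{4\alpha T}\qquad\text{for }T\ge\frac{\rho^2}{2\alpha\sigma}.\tag{2.11}$$

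Both theorems are proved in Appendix 1.

## 3. THE ITERATIVE METHOD

We turn to the process

$$x^{k+1}=x^k+d(x^k)=\pi_{S(x^k)}\big(x^k-\alpha\nabla f(x^k)\big).\tag{3.1}$$

In this section the gradients of $f,g_1,\dots,g_m$ are Lipschitz on $\mathbb R^n$, with constants $L_0,L_1,\dots,L_m$. As in [1], the definition of $S(x^k)$ gives

$$g_i(x^{k+1})\le\tfrac12(L_i-1/\alpha)\,|x^{k+1}-x^k|^2.$$

If $\alpha L_i\le1$ for $i=1,\dots,m$, the iterates therefore remain in $\Omega$, and (2.2)–(2.6) apply at every step. The first result covers all the steps allowed in [1].

**Theorem 3.** *Let $\alpha L_0<2$ and $\alpha L_i\le1$ for $i=1,\dots,m$. Then the multipliers in (3.1) are bounded, $x^k$ converges to a point of $X^*$, and*

$$f(x^N)-f^*\le\frac{(1+B)H}{N}\qquad\text{for }N\ge\frac H\sigma,$$

*where*

$$H=\frac{D^2}{2\alpha}+\kappa[f(x^0)-f^*],\qquad \kappa=\frac{\max\{\alpha L_0-1,0\}}{2-\alpha L_0}.$$

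When $\alpha L_0\le1$, the worst case can be computed exactly. In the next two theorems, suprema are taken with $\alpha$ and $N$ fixed, over all $n$ and $m$, all problems satisfying the hypotheses, and all $x^0\in\Omega$.

**Theorem 4.** *Let $\alpha L_i\le1$ for $i=0,1,\dots,m$. Then, for every $N\ge1$ and $z\in Q$,*

$$G(z)\le-\frac{|z-x^0|^2}{2\alpha N}\quad\Longrightarrow\quad f(x^N)-f(z)\le\frac{|z-x^0|^2}{4\alpha N}.\tag{3.2}$$

*Moreover, for all $R>0$ and $s>0$,*

$$\sup\big\{f(x^N)-f(z):\ z\in Q,\ |z-x^0|\le R,\ G(z)\le-s\big\}=
\begin{cases}\dfrac{R^2}{4\alpha N},&2\alpha Ns\ge R^2,\\[2mm]+\infty,&2\alpha Ns<R^2.\end{cases}\tag{3.3}$$

*The supremum is unchanged if only linear programs with $G(x^0)<0$ and $z\in X^*$ are allowed.*

Thus neither of the numbers 2 and 4 in (3.2) can be increased, for any $N$. For the optimality gap this has the following consequences.

**Theorem 5.** *Let $E_N$ be the supremum of $f(x^N)-f^*$ over problems that satisfy the hypotheses of Theorem 4 and satisfy (1.2) with given $D,\sigma,B$. Put $N_0=D^2/(2\alpha\sigma)$. Then $E_N=+\infty$ for $1\le N<N_0$, and*

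$$\frac{(1+B)D^2}{4\alpha N}\le E_N\le\frac{(1+2B)D^2}{4\alpha N}\qquad\text{for }N\ge N_0.\tag{3.4}$$

*The right-hand inequality is an equality if $B=0$, and also if $N=N_0\ge3(1+B)^2$.*

Appendix 2 contains the proofs of Theorems 3–5.

## 4. OTHER INTERPRETATIONS

The moving balls method [3] with positive constants $L_0,\dots,L_m$ is the process (3.1) with $\alpha=1/L_0$, applied to the constraints $(L_0/L_i)g_i\le0$. For that method, (3.2) reads

$$f(x^N)\le\inf\Big\{f(z)+\frac{L_0}{4N}|z-x^0|^2:\ z\in Q,\ \ g_i(z)+\frac{L_i}{2N}|z-x^0|^2\le0,\ i=1,\dots,m\Big\}.\tag{4.1}$$

The right-hand side is the value of a proximal problem in which both the objective and the constraints are regularized. So $N$ explicit steps do at least as well as this single implicit step. If the $g_i$ are large negative constants, (4.1) reduces to the exact bound for gradient projection [9]–[11]. Replacing a fixed set by moving balls therefore costs nothing in that bound, provided the comparison point has the slack required in (4.1).

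The number $N_0$ can be read as a waiting time. In the examples with $N<N_0$, the optimal multipliers are zero, while the auxiliary multipliers are very large. Each step then reduces the squared distance to the solution by only about $2\alpha\sigma$. This does not conflict with (1.4), since $\mathcal C$ is unbounded on that family of examples.

Theorem 4 does not extend to the whole step range of Theorem 3. Take $\alpha=1$, $f(x)=(1+q)x^2/2$ with $1/2<q<1$, an inactive constraint, $x^0=1$ and $z=q^2$. Then $x^1=-q$, and

$$f(x^1)-f(z)=\frac{q^2}{2(1-q)}|z-x^0|^2>\frac14|z-x^0|^2.$$

We have not decided whether (3.2) holds for $1<\alpha L_0\le3/2$. Outside the cases listed in Theorem 5, we have determined $E_N$ only to within a factor of two. Our examples for the waiting time use about $N$ variables and $N$ constraints, so they do not settle the worst case for fixed $n$ or $m$.

## Appendix 1

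Multiplying $f$ and the $g_i$ by $\alpha$, and then replacing $\alpha$ by 1, does not change $d(x)$, $p$, $D$ or $B$. It multiplies function values, slacks and Lipschitz constants by $\alpha$. We therefore take $\alpha=1$ in both appendices.

**Proof of Theorem 1.** Local existence is obtained as in [7]. Let $U$ be the set of those $x\in\mathbb R^n$ for which some point of $Q$ satisfies all the inequalities in (1.3) strictly. This set is open, and it contains $\Omega$ by Section 2.

We check that $d$ is continuous on $U$. Let $x_j\to x\in U$, and let $y^\circ$ be a strictly feasible point of $S(x)$. Then $y^\circ\in S(x_j)$ for large $j$. Hence the points $y_j=x_j+d(x_j)$ are bounded, and each of their limit points $y'$ lies in $S(x)$. For $y\in S(x)$ and $0<\tau\le1$, the point $(1-\tau)y+\tau y^\circ$ belongs to $S(x_j)$ for large $j$, so it is no closer to $x_j-\nabla f(x_j)$ than $y_j$ is. Letting $j\to\infty$ and then $\tau\to0$ gives $y'=x+d(x)$. Peano's theorem now provides a local solution.

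Along any solution, $x+\dot x\in S(x)\subseteq Q$. The formula

$$x(t)=e^{-t}x^0+\int_0^te^{\tau-t}[x(\tau)+\dot x(\tau)]\,d\tau$$

shows that $x(t)\in Q$. Also $\frac d{dt}g_i(x)+g_i(x)\le-|\dot x|^2/2$, which integrates to (2.8). So the solution stays in $\Omega$, and (2.6) gives

$$\frac d{dt}f(x(t))\le-|\dot x|^2.\tag{A1.1}$$

On a finite interval $[0,T)$ the solution thus has length at most $\{T[f(x^0)-f^*]\}^{1/2}$. It has a limit in $\Omega\subseteq U$ as $t\to T$, and can be continued.

If $d(x^0)=0$, then (2.5) with $z=x^*$ and $s=0$ gives $\langle\nabla f(x^0),x^0-x^*\rangle\le0$, whence $x^0\in X^*$. For $x^0\notin X^*$, the integral in (2.8) is therefore positive for all $t>0$.

Now let $z\in Q$ and $G(z)\le-s\le0$. Put

$$\Delta=f(x(t))-f(z),\qquad r=|x(t)-z|,\qquad W=\tfrac12r^2+\Delta,\qquad \beta=\langle\dot x,z-x\rangle,\qquad q=-\dot\Delta\ge0.$$

In the notation of Section 2, we have $b\le\beta$ and, by convexity, $a\ge\Delta-q$. Inequality (2.5) gives $\Delta-q+Ps\le(1+P)\beta$. Consequently

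$$-\dot W=\beta+q\ge\frac{\Delta+Ps}{1+P}\ge\min\{\Delta,s\}.\tag{A1.2}$$

For $z\in X^*$ and $s=0$, the function $W$ is non-increasing. This proves (2.9), and (2.2) then bounds the multipliers.

For $z=z_s$ with $s>0$, the function $W$ is bounded below and $\Delta$ is non-increasing, so (A1.2) forces $\lim\Delta\le0$. Letting $s\to0$ in (2.7), we obtain $f(x(t))\to f^*$. The bounded trajectory therefore has a limit point $x'\in X^*$. For $z=x'$, the function $W$ is non-increasing and tends to zero along a sequence of times. Hence $x(t)\to x'$. $\square$

**Proof of Theorem 2.** Put $s=\rho^2/(2T)$ and keep the notation above, so that $W(0)\le sT$. We may assume that $\Delta(T)>0$. Then $\Delta$ and $W$ are positive on $[0,T]$.

If $\Delta(T)\ge s$, then (A1.2) gives $W(T)\le0$, which is impossible. So there is a first time $t_1\in[0,T)$ with $\Delta(t_1)\le s$. By (A1.2),

$$W(t_1)\le s(T-t_1),\qquad \beta+q\ge\Delta\quad\text{on }[t_1,T].\tag{A1.3}$$

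From (A1.1) we have $\beta^2\le qr^2$. We claim that on $[t_1,T]$

$$\Delta\beta\le q(r^2+\Delta).$$

This is clear if $\beta\le0$. If $\beta\ge\Delta$, then $\Delta\beta\le\beta^2\le qr^2$. If $0<\beta<\Delta$, then $\Delta\beta\le(\beta+q)\beta\le qr^2+q\Delta$.

Let $w=\sqrt{2W}$. Since $\dot w=-(\beta+q)/w$, the claim shows that on $[t_1,T]$

$$\frac d{dt}\frac\Delta w=\frac{\Delta\beta-q(r^2+\Delta)}{w^3}\le0.$$

Together with (A1.3), this gives $-\dot w\ge\Delta/w\ge\Delta(T)/w(T)$ on that interval. Therefore

$$\sqrt{2s(T-t_1)}\ge w(t_1)\ge w(T)+(T-t_1)\frac{\Delta(T)}{w(T)}\ge2\sqrt{(T-t_1)\Delta(T)}.$$

Thus $\Delta(T)\le s/2$, which is (2.10). Taking $z=z_s$ and using (2.7) gives (2.11). The sharpness of the number 4 is shown at the end of Example 1 in Appendix 2. $\square$

## Appendix 2

Let $z\in Q$ and $G(z)\le-s\le0$. We write $\Delta_k=f(x^k)-f(z)$ and $r_k=|x^k-z|$. The quantities $a,b,d,P$ of Section 2 at $x=x^k$ are denoted by $a_k,b_k,d_k,P_k$. In particular, $b_k=(r_k^2-r_{k+1}^2)/2$.

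**Proof of Theorem 3.** The Lipschitz condition, convexity and (2.6) give

$$\Delta_k-\Delta_{k+1}\ge\tfrac12(2-L_0)|d_k|^2,\qquad \Delta_{k+1}\le a_k+\tfrac12(L_0-1)|d_k|^2.$$

Hence $\Delta_k$ is non-increasing, and $a_k\ge\Delta_{k+1}-\kappa(\Delta_k-\Delta_{k+1})$. Put $W_k=r_k^2/2+\kappa\Delta_k$. Dividing (2.5) by $1+P_k$, we obtain

$$W_k-W_{k+1}\ge\frac{\Delta_{k+1}+P_ks}{1+P_k}\ge\min\{\Delta_{k+1},s\}.\tag{A2.1}$$

Take $s=H/N\le\sigma$ and $z=z_s$, so that $W_0\le H$. If $\Delta_N>s$, then (A2.1) gives $W_N\le0$, whereas $W_N\ge r_N^2/2>0$. So $\Delta_N\le s$, and (2.7) gives the stated rate.

For $z\in X^*$ and $s=0$, the sequence $W_k$ is non-increasing. Boundedness of the iterates and multipliers, and convergence of the iterates, now follow as in Theorem 1. $\square$

**Proof of Theorem 4.** We first prove (3.2). Put $s=r_0^2/(2N)$. We may assume that $\Delta_N>0$. Then $\Delta_k>0$ and $r_k>0$ for all $k\le N$. Define

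$$c_k=\Delta_k/r_k,\qquad \delta_k=r_k-r_{k+1},\qquad v_k=\nabla f(x^{k+1})-\nabla f(x^k)-d_k.$$

A convex function with 1-Lipschitz gradient on $\mathbb R^n$ satisfies [12, Theorem 2.1.5]

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12|\nabla f(y)-\nabla f(x)|^2.$$

With $x=x^k$ and $y=x^{k+1}$, this becomes

$$f(x^{k+1})\le f(x^k)+\langle\nabla f(x^k),d_k\rangle+\tfrac12|d_k|^2-\tfrac12|v_k|^2.$$

We combine this inequality first with $\Delta_k\le\langle\nabla f(x^k),x^k-z\rangle$, and then with (2.6) and $|\delta_k|\le|d_k|$. The results are

$$\Delta_{k+1}\le a_k-\tfrac12|v_k|^2,\tag{A2.2}$$

$$\Delta_k-\Delta_{k+1}\ge\tfrac12(1+P_k)\delta_k^2+\tfrac12|v_k|^2\ge\delta_k\big(\tfrac12P_k\delta_k+|v_k|\big).\tag{A2.3}$$

Convexity at $x^{k+1}$ gives

$$\Delta_{k+1}\le\langle\nabla f(x^{k+1}),x^{k+1}-z\rangle=a_k-b_k+\langle v_k,x^{k+1}-z\rangle.$$

By (2.5), it follows that

$$c_{k+1}\le \frac{P_k(b_k-s)}{r_{k+1}}+|v_k|.\tag{A2.4}$$

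We shall also use the identities

$$\Delta_k-\Delta_{k+1}-c_{k+1}\delta_k=r_k(c_k-c_{k+1}),\qquad \Delta_k-\Delta_{k+1}-c_k\delta_k=r_{k+1}(c_k-c_{k+1}).\tag{A2.5}$$

**Lemma 1.** *Let $k<N$. If $b_k<s$ or $\Delta_k\le s$, then $\delta_k\ge c_{k+1}$ and $c_k\ge c_{k+1}$.*

*Proof.* Suppose first that $b_k<s$. Then $a_k\le b_k$ by (2.5), and $|v_k|\ge c_{k+1}$ by (A2.4). From (A2.2),

$$r_k^2=r_{k+1}^2+2b_k\ge r_{k+1}^2+2\Delta_{k+1}+|v_k|^2\ge(r_{k+1}+c_{k+1})^2.$$

So $\delta_k\ge c_{k+1}>0$. Now (A2.3) gives $\Delta_k-\Delta_{k+1}\ge c_{k+1}\delta_k$, and $c_k\ge c_{k+1}$ by (A2.5).

Suppose next that $b_k\ge s\ge\Delta_k$. Since $b_k=\delta_k(r_k+r_{k+1})/2$, we have $\delta_k>0$ and $\delta_kr_k\ge b_k\ge\Delta_k$. Thus $\delta_k\ge c_k$, and it suffices to prove that $c_k\ge c_{k+1}$. There are two cases.

If $\delta_kr_k\ge2s$, then $\delta_k\ge2c_k$. The first inequality in (A2.3) gives $\Delta_k-\Delta_{k+1}\ge\delta_k^2/2\ge c_k\delta_k$.

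If $\delta_kr_k<2s$, then $b_k-s<\delta_kr_{k+1}/2$. By (A2.4), $c_{k+1}\le P_k\delta_k/2+|v_k|$. Hence (A2.3) gives $\Delta_k-\Delta_{k+1}\ge c_{k+1}\delta_k$.

In either case, (A2.5) yields $c_k\ge c_{k+1}$. $\square$

Since $\sum_{k<N}b_k=(r_0^2-r_N^2)/2<Ns$, there is a first index $J<N$ with $b_J<s$. For this index,

$$r_J^2\le r_0^2-2Js=2s(N-J).$$

Moreover, $\Delta_{J+1}\le a_J\le b_J<s$ by (A2.2) and (2.5). As $\Delta_k$ is non-increasing, Lemma 1 applies to every $k$ with $J\le k<N$. Thus $\delta_k\ge c_{k+1}\ge c_N$ for all these $k$, and

$$\sqrt{2s(N-J)}\ge r_J\ge r_N+(N-J)\frac{\Delta_N}{r_N}\ge2\sqrt{(N-J)\Delta_N}.$$

Hence $\Delta_N\le s/2$. This proves (3.2), and with it the upper bound in (3.3).

We now construct the examples. They are written in terms of the data (1.2), so that they serve for Theorem 5 too. To obtain (3.3), take $D=R$, $\sigma=s$, $B=0$ and $z=\bar x$. From here on, subscripts on points denote coordinates, $e_k$ are the coordinate vectors, and $x^0=0$.

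For affine $f$ and $g_i$, one step from $x$ solves the convex problem

$$\min\big\{f(y)+\tfrac12|y-x|^2:\ y\in Q,\ \ g_i(y)+\tfrac12|y-x|^2\le0,\ i=1,\dots,m\big\}.\tag{A2.6}$$

A feasible point $y$ solves (A2.6) if, for some constraint $i$ active at $y$ and some $p\ge0$,

$$\nabla f+p\nabla g_i+(1+p)(y-x)=0.\tag{A2.7}$$

*Example 1.* Let $0<D'<D$, $h=D'/(2N)$ and $A>0$. In $\mathbb R^2$ take

$$f(x)=-(1+B)hx_1-BAx_2,\qquad g_1(x)=Ax_2-h^2/2,\qquad Q=\{x:x_1\le D'\}.$$

Condition (A2.7) with $p=B$ shows that $x^k=(kh,0)$ for $k\le N$. The point $x^*=(D',h^2/(2A))$ is a solution. Together with $\bar x=x^*-(\sigma/A)e_2$, it satisfies (1.2) when $A$ is large. Finally,

$$f(x^N)-f^*=\frac{(1+B)hD'}2+\frac{Bh^2}2\ge\frac{(1+B)D'^2}{4N}.$$

Letting $D'\to D$ gives the finite lower bounds in (3.3) and (3.4).

The same example serves for Theorem 2. Take $B=0$, replace $N$ by a real number $T\ge1$, and let $\sigma\ge D^2$. Then $x(t)=(th,0)$ solves (2.1) on $[0,T]$. The hypotheses of (2.10) hold with $z=\bar x$ and $\rho^2=D^2(1+1/T)$, while $f(x(T))-f(z)=D'^2/(4T)$. Letting $T\to\infty$ and $D'\to D$ shows that the number 4 in (2.10) is sharp.

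The remaining examples need a long run of steps with $b_k$ close to $\sigma$. Let $1\le K<n$, $M>0$ and $0<\eta\le\sigma/4$. Put

$$\sigma_k=\sigma+(K+1-k)\eta,\qquad h_k=\sqrt{2\sigma_k},\qquad y^0=0,\qquad y^k=h_1e_1+\dots+h_ke_k.$$

Starting from $\varphi_K=0$, define for $k=K,\dots,1$

$$p_k=\max\{2,(\varphi_k+M)/\eta\},\qquad \varphi_{k-1}=\varphi_k+(1+p_k)h_k^2+p_k\sigma_1.$$

Let $f$ be any affine function with $f(y^k)=\varphi_k$ for $0\le k\le K$. Introduce the $K$ affine constraints

$$g_k(x)=-\sigma_k+\frac{\varphi_k-f(x)-(1+p_k)h_k(x_k-h_k)}{p_k},\qquad k=1,\dots,K.$$

**Lemma 2.** (a) *Let $f(x)\ge-M$. If $x_k=h_k$ for all $k\le K$, then $G(x)\le-\sigma$. If $x_k=3h_k/4$ for all $k\le K$, then $G(x)\le0$.*

(b) *We have $G(0)<0$. If $Q$ contains $y^0,\dots,y^K$, then the iterates started at 0 are $x^k=y^k$ for $k\le K$.*

*Proof.* Let $f(x)\ge-M$, so that $[\varphi_k-f(x)]/p_k\le\eta$. If $x_k=h_k$, then

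$$g_k(x)\le-\sigma_k+\eta=-\sigma_{k+1}\le-\sigma.\tag{A2.8}$$

If $x_k=3h_k/4$, then $p_k\ge2$ gives $g_k(x)\le-\sigma_k+\eta+\frac34\sigma_k\le0$. This proves (a).

For (b), we evaluate $g_k$ at the points $y^j$. For $j>k$, (A2.8) gives $g_k(y^j)\le-\sigma_{k+1}\le-\sigma_j$. For $j=k$ we have $g_k(y^k)=-\sigma_k$. For $j<k$ we have $y^j_k=0$ and $f(y^j)\ge\varphi_{k-1}$, so $g_k(y^j)\le-\sigma_k-\sigma_1$.

It follows that $G(0)<0$. Since $|y^k-y^{k-1}|^2/2=\sigma_k$, it also follows that $y^k$ is feasible in (A2.6) for $x=y^{k-1}$, with the $k$th constraint active. By the definition of $g_k$, condition (A2.7) holds with $i=k$ and $p=p_k$. $\square$

*Example 2.* Let $2N\sigma<D^2$, and let $M>0$ be arbitrary. Take $K=N$ and $n=N+1$. Choose $\eta$ so small that

$$\ell^2:=D^2-|y^N|^2=D^2-2N\sigma-N(N+1)\eta>0.$$

Put $\bar x=y^N+\ell e_{N+1}$, with $\ell>0$. Let $Q$ be the simplex with vertices $y^0,\dots,y^N,\bar x$, and complete the definition of $f$ by setting $f(\bar x)=-M$.

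Then $|\bar x|=D$, and $G(\bar x)\le-\sigma$ by Lemma 2. The point $\bar x$ minimizes $f$ on $Q$, so (1.2) holds with $x^*=\bar x$ for every $B\ge0$. By Lemma 2, $x^N=y^N$, and therefore $f(x^N)-f^*=M$. This proves the second case of (3.3) and completes the proof of Theorem 4. $\square$

**Proof of Theorem 5.** Example 2 shows that $E_N=+\infty$ for $N<N_0$. For $N\ge N_0$, apply (3.2) to $z_s$ with $s=D^2/(2N)\le\sigma$. By (2.7),

$$f(x^N)-f^*\le Bs+\frac{D^2}{4N}=\frac{(1+2B)D^2}{4N}.$$

The lower bound in (3.4) comes from Example 1, and the two bounds coincide when $B=0$.

It remains to treat the case $D^2=2N\sigma$, $N\ge3(1+B)^2$. Apply Lemma 2 with $K=N-1$, $n=N+1$ and $M=(1+B)\sigma$. For small $\eta$, put

$$\ell=\big(D^2-|y^K|^2\big)^{1/2}=\big(2\sigma-N(N-1)\eta\big)^{1/2},$$

$$\bar x=y^K+\ell e_N,\qquad x^*=\tfrac34y^K+\Big(\ell+\frac{2B\sigma}{\ell}\Big)e_N+\eta e_{N+1}.$$

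The points $y^0,\dots,y^K,\bar x,x^*$ are affinely independent. Let $Q$ be their convex hull, and complete the definition of $f$ by setting

$$f(\bar x)=-\ell^2/2,\qquad f(x^*)=-\ell^2/2-B\sigma.$$

Both values are at least $-M$. By Lemma 2, $G(\bar x)\le-\sigma$ and $G(x^*)\le0$. Since $x^*$ minimizes $f$ on $Q$, it is a solution. We have $|\bar x|=D$ and, as $\eta\to0$,

$$|x^*|^2\to2\sigma\Big[\tfrac9{16}(N-1)+(1+B)^2\Big]<2\sigma N=D^2.$$

So (1.2) holds for small $\eta$.

By Lemma 2, $x^{N-1}=y^K$. We claim that $x^N$ is the midpoint $\xi=y^K+(\ell/2)e_N$ of $y^K$ and $\bar x$, at which $f(\xi)=-\ell^2/4$.

The affine function $y\mapsto f(y)+(\ell/2)y_N$ is non-negative at every vertex of $Q$ and vanishes at $\xi$. Its gradient equals the gradient at $\xi$ of the objective in (A2.6) with $x=y^K$. Hence $\xi$ minimizes that objective over all of $Q$. It is also feasible in (A2.6), because Lemma 2 gives $G(\xi)+\ell^2/8\le-\sigma+\sigma/4<0$. This proves the claim.

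Consequently, as $\eta\to0$,

$$f(x^N)-f^*=\frac{\ell^2}4+B\sigma\ \longrightarrow\ \Big(\frac12+B\Big)\sigma=\frac{(1+2B)D^2}{4N}.\qquad\square$$
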